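\documentclass[preprint,11pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\at}{\mathrm{at}}
\newcommand{\NEE}{\textup{N2EXPTIME}}
\newcommand{\coNEE}{\textup{coN2EXPTIME}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\hor}{\mathsf{hor}}
\newcommand{\ver}{\mathsf{ver}}
\newcommand{\ini}{\mathsf{in}}

\begin{document}

\begin{frontmatter}

\title{Reasoning with Graph Generating Dependencies:\\ A Corrected Chase Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shimomura, Yakovets and Fletcher (arXiv:2211.00387) state that a set of Graph Generating Dependencies (GGDs) is satisfiable exactly when their Chase terminates without an inconsistent step. We show that both directions of this statement fail, and we give a short proof of a corrected one. If a Chase step may reuse existing objects or reject a source constraint, then a set is satisfiable exactly when \emph{some} Chase sequence terminates without an inconsistent step. This holds for every finite set of GGDs over finite property graphs, with arbitrary similarity functions. We also show that, for weakly-acyclic sets, satisfiability is \NEE-hard and implication is \coNEE-hard, even without property values. This refutes the two coNP bounds of that paper unconditionally. For weakly-acyclic sets both lower bounds are tight, provided that feasibility of differential constraints and their negations is in NP.
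\end{abstract}

\end{frontmatter}

\section{Introduction}

Many integrity rules for graph data ask for something to exist. A genealogy graph, for instance, may require every \emph{person} vertex to have a \emph{parent} edge to a \emph{person} vertex. Graph Generating Dependencies (GGDs)~\cite{ggd} express such rules on property graphs, together with conditions on the similarity of property values. Before using a set of rules, one would like to know whether they can hold together (satisfiability) and whether one of them follows from the others (implication).

Shimomura, Yakovets and Fletcher~\cite{source} approach these questions through a Chase procedure. They state the following results, of which the first is the main one and underlies the other three.\footnote{All references are to the arXiv version of November 2022. We make no claim about the later journal version.}
\begin{itemize}
\item[(A)] A set $\Sigma$ is satisfiable if and only if the Chase of its canonical graph terminates and has only consistent steps (their Theorem~2).
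\item[(B)] For weakly-acyclic sets, satisfiability is in coNP (their Theorem~3).
\item[(C)] $\Sigma$ implies $\sigma$ if and only if the target of $\sigma$ can be deduced after consistent Chase steps from the source of $\sigma$ (their Theorem~4).
\item[(D)] Implication is in coNP (their Theorem~5).
\end{itemize}
In (C) and (D), $\Sigma\cup\{\sigma\}$ is assumed satisfiable and $\Sigma$ \emph{irreducible}, meaning that no member of $\Sigma$ follows from the others.

We do not prove (A) as stated, because it is false. The genealogy rule is already a counterexample: a directed cycle satisfies it, but the Chase generates ancestors forever. Statements (B), (C) and (D) are false as well.

Our main result, Theorem~\ref{th:sat}, restores the equivalence in (A) without restricting the dependencies. The change is that a Chase step makes a choice, and the theorem asks for one successful sequence of choices. The proof is the two paragraphs of Lemma~\ref{le:chase}. It needs no canonical graph, interaction analysis, range classes or merging of objects. The same lemma gives a correct form of (C). Theorems~\ref{th:wa} and~\ref{th:impc} replace (B) and (D) for weakly-acyclic sets. Their lower bounds are unconditional, and their matching upper bounds assume that feasibility of the constraints on values is in NP.

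\section{Related Work}

The techniques below come from earlier work on dependencies and automated deduction. Our contribution is their application to GGDs and the resulting corrections to~\cite{source}.

\subsection{Relational Data Dependencies}

The Chase for tuple- and equality-generating dependencies was developed by Beeri and Vardi~\cite{bv}, and Maher and Srivastava~\cite{ms} extended it to constraints on values. Branching steps appear in the disjunctive Chase~\cite{dt}, which Fagin et al.~\cite{fkmp} use to handle inequalities. Weak acyclicity and the rank argument of Lemma~\ref{le:length} are taken from~\cite{fkmp}. The phenomena behind Examples~\ref{ex:parent} and~\ref{ex:loop} are well known for relations; see~\cite{dnr} for the link between termination and universal models.

The closest precedent for our main proof is the tableau rule that tries old constants as well as a new one for an existential quantifier. Boolos~\cite{boolos} and Bry and Torge~\cite{bt} prove such calculi complete for finite satisfiability, and Lemma~\ref{le:chase} adapts this idea. Our lower bound combines repeated squaring of a successor relation, as used by Cal\`i, Gottlob and Pieris~\cite{cgp}, with a doubly exponential tiling problem, as used by Kazakov~\cite{kazakov}.

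\subsection{Graph Dependencies}

Fan and Lu~\cite{fl} characterize satisfiability and implication of graph entity dependencies by a Chase. Their results are the model for (A) and (C), but their dependencies generate no new vertices. GGDs were introduced in~\cite{ggd}, which also treats validation. Dumbrava et al.~\cite{dfms} compare the expressive power of GGDs with that of other constraint languages, with and without inequalities.

\section{Preliminaries}

As in~\cite{source}, a \textbf{property graph} $G=(V,E,\eta,\lambda,\nu)$ has disjoint \emph{finite} sets of vertices and edges, together called objects. The map $\eta$ gives each edge its ordered pair of endpoints, $\lambda$ gives each object a finite set of labels, and the partial map $\nu$ gives property values to objects. A \textbf{subgraph} is obtained by deleting objects and labels. The remaining objects keep their property values.

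We describe $G$, apart from its values, by the set $\at(G)$ of its \textbf{atoms}. These are $\mathsf N_l(v)$ for each vertex $v$ and $\mathsf E_l(e,u,v)$ for each edge $e$ from $u$ to $v$. Here $l$ ranges over the labels of the vertex or edge and the wildcard `$-$'.

A \textbf{graph pattern} $Q$ is a finite directed graph whose vertices and edges are variables, each carrying one label or the wildcard. We identify $Q$ with its set of atoms, one per variable. A \textbf{match} of $Q$ in $G$ is a map $h$, not necessarily injective, with $h(Q)\subseteq\at(G)$. We write $\widehat Q$ for $Q$ together with the wildcard copy of each of its atoms. Clearly $h(Q)\subseteq\at(G)$ if and only if $h(\widehat Q)\subseteq\at(G)$.

\section{GGD: Syntax and Semantics}

A \textbf{GGD} is an expression
\[
\sigma \;=\; Q_s[\overline x],\phi_s\rightarrow Q_t[\overline x,\overline y],\phi_t .
\]
The source pattern $Q_s$ has variables $\overline x$. The target pattern $Q_t$ may share some of them and has further variables $\overline y$. The finite sets $\phi_s$ and $\phi_t$ consist of \textbf{differential constraints} on $\overline x$ and on $\overline x\cup\overline y$, respectively. These have the forms
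\[
\delta(x.A,c)\mathbin{\mathit{op}}t,\qquad \delta(x.A,x'.B)\mathbin{\mathit{op}}t,\qquad x=x',\qquad x\neq x',
\]
for a user-defined function $\delta$, a constant $c$, a threshold $t$ and a comparison $\mathit{op}$. Our main proof uses only that the truth of a constraint depends just on the objects it names and their property values.

We write $G\models\sigma$ if each match of $Q_s$ that satisfies $\phi_s$ extends to $\overline y$ so as to match $Q_t$ and satisfy $\phi_t$. A \textbf{model} of a set $\Sigma$ satisfies all its members. Sets of GGDs are always finite.

In concrete GGDs, $x{:}a$ is a vertex labeled $a$, and $r(x,y)$ is an edge labeled $r$ with an unnamed variable of its own. Variables that appear only on the right belong to $\overline y$.

\section{The Chase Procedure for GGDs}

\subsection{The Original Chase}

We need three features of the Chase of~\cite{source}. For satisfiability, it starts from a canonical graph $G_\Sigma$ assembled from the source patterns. When a source match has no target match, it creates a new object for each variable in $\overline y$. It declares a step inconsistent only if two identified objects have conflicting labels or the constraints on a property are infeasible.

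\begin{example}[``Only if'' fails in (A)]\label{ex:parent}
Let $\Sigma$ consist of
\[
\tau_1 \;=\; x{:}a\rightarrow r(x,y),\ y{:}a .
\]
Every directed $r$-cycle of $a$-vertices is a model in which the source is matched, so $\Sigma$ is satisfiable. The graph $G_\Sigma$ is a single vertex. The Chase extends it to longer and longer paths and never terminates. The argument in~\cite{source} goes wrong where it infers that no model exists from the fact that no stage of the Chase is a model.
\end{example}

\begin{example}[``If'' fails in (A)]
Take $r(x,x')\rightarrow x=x'$ and $r(x,x')\rightarrow x\ne x'$, with all vertices labeled $a$. Each is satisfiable alone, but no model of both matches their source. The Chase creates no object and stops after at most one identification. There is one vertex label and no property, so no step is inconsistent.
\end{example}

The first example cannot be repaired by making only steps that are forced in all models. A finite model with an $a$-vertex contains a cycle of some length $k\geq1$, so it has no homomorphism to the model that is a cycle of length $k+1$. A Chase that ends in such a model therefore has to make choices.

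\subsection{A Chase with Choices}

\paragraph{States}
A \emph{fact} is an atom, a differential constraint or the logical negation of one, with objects in place of variables. A fact can be true in a graph only if its objects belong to that graph. A \emph{state} is a finite set $S$ of facts. A graph $G$ \emph{realizes} $S$ if $\at(G)$ is exactly the set of atoms in $S$ and the other facts of $S$ are true in $G$. A state is \emph{consistent} if some graph realizes it.

\paragraph{Options}
Let $h$ assign objects to the source variables of a GGD $\sigma$. The \emph{options} of $(\sigma,h)$ are the following sets of facts:
\begin{enumerate}
\item the \emph{source options} $\{\neg h(c)\}$, for $c\in\phi_s$;
\item the \emph{target options} $g(\widehat Q_t\cup\phi_t)$, for any extension $g$ of $h$ to $\overline y$.
\end{enumerate}
The \emph{witnesses} $g(y)$ may be old or new objects and need not be distinct. The semantics of a GGD now reads:
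\begin{equation}\label{eq:sem}
G\models\sigma\iff\text{for every match $h$ of $Q_s$ in $G$, some option of $(\sigma,h)$ is true in $G$.}
\end{equation}

\paragraph{Steps}
A pair $(\sigma,h)$ with $\sigma\in\Sigma$ and $h(Q_s)\subseteq S$ is a \emph{trigger} of $S$. It is \emph{open} if none of its options is contained in $S$. A \emph{Chase step} adds to $S$ one option of an open trigger, and the step is consistent if the resulting state is. Up to the names of new objects, only finitely many steps are possible from a given state.

\paragraph{Termination}
A \emph{Chase sequence} for $\Sigma$ starts from the empty state. It \emph{terminates} if it reaches a state with no open trigger. It is \emph{valid} if it terminates and all its steps are consistent.

\medskip
Testing a state of a Chase sequence for consistency does not involve $\Sigma$. One checks that no object is both a vertex and an edge, that no edge has two different pairs of endpoints, that the equalities and inequalities between objects hold as written, and that the constraints on values are feasible.

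\begin{lemma}\label{le:chase}
Let $\Sigma$ be a set of GGDs.
\begin{enumerate}
\item[(a)] Every graph that realizes the last state of a valid Chase sequence is a model of $\Sigma$.
\item[(b)] Let $M$ be a model of $\Sigma$. Every finite Chase sequence that adds only facts true in $M$ extends to a valid one whose last state is realized by a subgraph of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G$ realize the last state $S$. Each match of a source pattern in $G$ gives a trigger of $S$. This trigger is not open, so one of its options lies in $S$ and is true in $G$. By~\eqref{eq:sem}, $G$ is a model.

(b) While some trigger $(\sigma,h)$ is open, add an option that is true in $M$. One exists by~\eqref{eq:sem}, since $h$ is a match in $M$. Each step adds a new fact, and the atoms and constraints of $\Sigma$ have finitely many instances over the objects of $M$. So the sequence terminates. Now let $S$ be any of its states. The atoms of $S$ form a union of sets $g(\widehat Q_t)\subseteq\at(M)$, so they are the atoms of a subgraph of $M$. This subgraph contains every object named in $S$, with its property values from $M$. Hence it realizes $S$, and every step is consistent.
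\end{proof}

\section{Reasoning for GGDs}

\subsection{Validation}

Validation asks whether a given graph is a model of a given set. The $\Pi_2^P$ upper bound of~\cite[Theorem~1]{source} stands, under the assumption made there that constraints can be evaluated in polynomial time. Indeed, \eqref{eq:sem} is a polynomial-time test preceded by a universal and an existential choice of polynomial size.

\subsection{Satisfiability}

A set $\Sigma$ is \textbf{satisfiable} if it has a model in which every source pattern $Q_s$ has a match satisfying $\phi_s$. The existence of this match is itself expressed by a GGD with empty source,
\[
\sigma^\circ \;=\; \emptyset\rightarrow Q_s,\phi_s .
\]
Put $\Sigma^\circ=\Sigma\cup\{\sigma^\circ:\sigma\in\Sigma\}$. The paper~\cite{source} also states the definition without requiring the match to satisfy $\phi_s$. For that reading, omit $\phi_s$ from $\sigma^\circ$. All our results and counterexamples hold under both readings.

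\begin{theorem}\label{th:sat}
A finite set $\Sigma$ of GGDs is satisfiable if and only if some Chase sequence for $\Sigma^\circ$ terminates and has only consistent steps.
\end{theorem}

\begin{proof}
By definition, $\Sigma$ is satisfiable exactly when $\Sigma^\circ$ has a model. The last state of a valid sequence is realized by some graph, which is a model by Lemma~\ref{le:chase}(a). Conversely, given a model, apply Lemma~\ref{le:chase}(b) to the sequence with no steps.
\end{proof}

In Example~\ref{ex:parent}, a step for $\tau_1^\circ$ creates a vertex $v$. A step for $\tau_1$ then chooses $v$ as the witness for $y$ and adds a loop. This sequence is valid.

\subsection{The Satisfiability Problem for Weakly-Acyclic GGDs}

Weak acyclicity is defined in~\cite{source} by reference to~\cite{fkmp}; we spell it out for our atoms. A \emph{position} is an argument place of a predicate $\mathsf N_l$ or $\mathsf E_l$. The \emph{frontier} of a GGD consists of the source variables that occur in $Q_t$ or $\phi_t$. For each frontier variable $x$ and each position $p$ of $x$ in $Q_s$, draw an ordinary arc from $p$ to each position of $x$ in $\widehat Q_t$. Draw also a special arc from $p$ to each position of a variable of $\overline y$ in $\widehat Q_t$. A set is \textbf{weakly acyclic} if no cycle contains a special arc. The GGDs $\sigma^\circ$ contribute no arcs.

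The sets in our lower bound have a stronger property. They have no wildcards, and their labels can be ordered so that each GGD generates only labels above all labels of its source.

Since similarity functions are user-defined, an upper bound needs an assumption on them.
\begin{itemize}
\item[(F)] It is in NP to decide whether a finite set of constraints on property values, and negations of such constraints, can be made true by a choice of the properties.
\end{itemize}
No assumption is needed for GGDs whose only constraints are $x=x'$ and $x\neq x'$. Below, \NEE{} is nondeterministic time $2^{2^{\mathrm{poly}(n)}}$, and hardness refers to polynomial-time reductions.

\begin{theorem}\label{th:wa}
Satisfiability of weakly-acyclic sets of GGDs is \NEE-hard, even without constraints on property values. In particular, it is not in \textup{coNP}. Under \textup{(F)} it is \NEE-complete.
\end{theorem}

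The upper bound rests on the usual estimate of the length of the Chase.

\begin{lemma}\label{le:length}
If $\Sigma$ is weakly acyclic, every Chase sequence for $\Sigma$ has at most $2^{2^{\mathrm{poly}(|\Sigma|)}}$ steps, where $|\Sigma|$ is the size of $\Sigma$.
\end{lemma}

\begin{proof}
Let $k\ge2$ bound the numbers of positions, of GGDs and of variables, where different GGDs use different variables. The \emph{rank} of a position is the largest number of special arcs on a walk ending there. By weak acyclicity it is less than $k$.

Fix a finite Chase sequence. Once a target option of $(\sigma,h)$ is added, no trigger of $\sigma$ that agrees with $h$ on the frontier is open. So each variable receives at most one witness per assignment of the frontier. By induction on the steps, an object at position $p$ was chosen as a witness at some position $q$ from which $p$ is reached by zero or more ordinary arcs. The frontier values of that step occur at positions of rank less than $\mathrm{rank}(q)\le\mathrm{rank}(p)$.

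Let $n_i$ be one plus the number of objects that occur at positions of rank less than $i$. Then $n_0=1$ and $n_{i+1}\le 1+k\,n_i^k$, so $n_k\le 2^{2^{O(k\log k)}}$. There are at most $k\,n_k^k$ triggers, and each is used at most once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wa}]
\emph{Upper bound.} Guess a Chase sequence for $\Sigma^\circ$. Check by enumeration that no trigger of its last state is open, and certify consistency using (F). By Lemma~\ref{le:length} this takes doubly exponential time, and by Theorem~\ref{th:sat} it decides satisfiability.

\medskip\noindent
\emph{The tiling problem.} We use the following standard consequence of~\cite[Theorem~6.1.2]{bgg}; see also~\cite{kazakov}. There are a finite set $D$ and nonempty relations $D_h,D_v\subseteq D^2$ for which the following problem is \NEE-hard. Given $d_0,\dots,d_{n-1}\in D$, put $N=2^{2^n}$ and decide whether there is a \emph{tiling} $t:\mathbb Z_N^2\to D$, that is, a map with
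\[
(t(j,k),t(j+1,k))\in D_h,\qquad (t(j,k),t(j,k+1))\in D_v
\]
for all $j,k$, and with $t(j,0)=d_j$ for $j<n$.

\medskip\noindent
\emph{The reduction.} Let $\Delta$ be the graph with vertex set $D$, all vertices labeled $T$. It has a $\hor$-edge for each pair in $D_h$, a $\ver$-edge for each pair in $D_v$, and an $\ini_j$-loop at $d_j$ for each $j<n$. In the patterns below, the label of an edge fixes the labels of its endpoints:
\begin{center}
\begin{tabular}{llll}
\hline
Edge label & From & To & Intended meaning\\ \hline
$s_i$, $w_i$ & $L_i$ & $L_i$ & successor; wrap from last to first\\
$l_i$, $r_i$ & $L_{i+1}$ & $L_i$ & components of a pair\\
$c$ & $L_{n+1}$ & $T$ & tile of a cell\\
$\hor$, $\ver$, $\ini_j$ & $T$ & $T$ & edges of $\Delta$\\ \hline
\end{tabular}
\end{center}
Write $P_i(p,x,y)$ for $l_i(p,x),r_i(p,y)$. Write $C(x,y,t)$ for $P_n(p,x,y),c(p,t)$, with a new variable $p$ at each use. The set $\Sigma$ contains the following GGDs, where $\rho$ ranges over $\{s_n,w_n\}$:
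\begin{align}
&o{:}\Start\rightarrow s_0(a,b),\ w_0(b,a),\ \Delta\text{ with its objects pairwise distinct}\tag{R1}\\
&x{:}L_i,\ y{:}L_i\rightarrow P_i(p,x,y)\qquad(i\le n)\tag{R2}\\
&P_i(p,x,y),\ P_i(q,x,y'),\ s_i(y,y')\rightarrow s_{i+1}(p,q)\qquad(i<n)\tag{R3}\\
&P_i(p,x,y),\ P_i(q,x',y'),\ s_i(x,x'),\ w_i(y,y')\rightarrow s_{i+1}(p,q)\qquad(i<n)\tag{R4}\\
&P_i(p,x,y),\ P_i(q,x',y'),\ w_i(x,x'),\ w_i(y,y')\rightarrow w_{i+1}(p,q)\qquad(i<n)\tag{R5}\\
&p{:}L_{n+1}\rightarrow c(p,t)\tag{R6}\\
&C(x,y,t),\ C(x',y,t'),\ \rho(x,x')\rightarrow\hor(t,t')\tag{R7}\\
&C(x,y,t),\ C(x,y',t'),\ \rho(y,y')\rightarrow\ver(t,t')\tag{R8}\\
&w_n(z,x_0),\ s_n(x_0,x_1),\dots,s_n(x_{j-1},x_j),\ C(x_j,x_0,t)\rightarrow\ini_j(t,t)\qquad(j<n)\tag{R9}
\end{align}
Finally, for each edge label $\ell$ of $\Delta$, let $m\geq1$ be the number of $\ell$-edges of $\Delta$. Take as source pattern $m+1$ vertex-disjoint $\ell$-edges $e_0,\dots,e_m$, and add
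\begin{equation}
\{e_\alpha\neq e_\beta:\ \alpha<\beta,\ (\alpha,\beta)\neq(0,1)\}\rightarrow e_0=e_1.\tag{R10}
\end{equation}
This says that at most $m$ edges labeled $\ell$ join $T$-vertices. The set $\Sigma$ can be built in polynomial time.

\medskip\noindent
\emph{Weak acyclicity.} Order the labels in groups:
\begin{align*}
\Start&<L_0<\{s_0,w_0\}<\{L_1,l_0,r_0\}<\{s_1,w_1\}<\cdots\\
&<\{s_n,w_n\}<\{L_{n+1},l_n,r_n\}<\{T,c\}<\{\hor,\ver,\ini_0,\dots,\ini_{n-1}\}.
\end{align*}
In each GGD, the labels of $\overline y$ lie above those of $\overline x$. Wildcard positions have no outgoing arcs. Every other position determines the label of the variables that stand in it. Between such positions, ordinary arcs preserve this label and special arcs raise it. So no cycle contains a special arc.

\medskip\noindent
\emph{From a tiling to a model.} Put $N_i=2^{2^i}$. Take one $\Start$-vertex, the graph $\Delta$, and for each $i\le n+1$ a level of $N_i$ vertices labeled $L_i$ and numbered from $0$. For $i\le n$, add $s_i$-edges from each vertex of level $i$ to the next, and a $w_i$-edge from the last to the first. Give vertex $jN_i+k$ of level $i+1$, where $0\le j,k<N_i$, an $l_i$-edge to $j$ and an $r_i$-edge to $k$. Give vertex $jN+k$ of level $n+1$ a $c$-edge to $t(j,k)$.

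Then (R1)--(R6) and (R10) hold by construction, and (R7)--(R9) are the tiling conditions. Every source has a match satisfying its constraints. For (R10), send $e_1,\dots,e_m$ to the $m$ edges labeled $\ell$, and send $e_0$ to the same edge as $e_1$.

\medskip\noindent
\emph{From a model to a tiling.} Let $M$ be any model of $\Sigma$ with a $\Start$-vertex. By (R1), $M$ contains a copy of $\Delta$. By (R10), for each edge label $\ell$ of $\Delta$, every $\ell$-edge between $T$-vertices of $M$ is an $\ell$-edge of this copy.

We claim that for each $i\le n$ there are $L_i$-vertices $a_0,\dots,a_{N_i-1}$, not necessarily distinct, with edges $s_i(a_j,a_{j+1})$ for $j<N_i-1$ and $w_i(a_{N_i-1},a_0)$. For $i=0$ this is (R1). Given such a list for $i<n$, use (R2) to choose $p_{j,k}$ with $P_i(p_{j,k},a_j,a_k)$. List these $N_i^2=N_{i+1}$ vertices in lexicographic order of $(j,k)$. Rule (R3) links $(j,k)$ to $(j,k+1)$, rule (R4) links $(j,N_i-1)$ to $(j+1,0)$, and (R5) gives the wrap edge. This proves the claim.

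Take the list for $i=n$. By (R2) and (R6), choose $T$-vertices $t(j,k)$ with $C(a_j,a_k,t(j,k))$. By (R7) and (R8), $t(j,k)$ has a $\hor$-edge to $t(j+1,k)$ and a $\ver$-edge to $t(j,k+1)$, with indices modulo $N$. By (R9), $t(j,0)$ has an $\ini_j$-loop for $j<n$. All these edges belong to the copy of $\Delta$, so $t$ is a tiling.

\medskip
Thus $\Sigma$ is satisfiable exactly when a tiling exists. The problem is in particular 2EXPTIME-hard. It is not in coNP, because $\mathrm{coNP}\subseteq\mathrm{EXPTIME}$ and $\mathrm{EXPTIME}\subsetneq\mathrm{2EXPTIME}$ by the time hierarchy theorem.
\end{proof}

\subsection{Implication}

We write $\Sigma\models\sigma$ if every nonempty model of $\Sigma$ satisfies $\sigma$. We may assume that the source pattern of $\sigma$ is nonempty, since adding an isolated wildcard vertex to it changes nothing on nonempty graphs.

\begin{example}[(C) fails]\label{ex:loop}
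Let all pattern vertices be labeled $a$. Take $\tau_1$ from Example~\ref{ex:parent} and
\[
\tau_2\;=\;r(x,y),\ r(y,z)\rightarrow r(x,z),\qquad\qquad \sigma\;=\;x{:}a\rightarrow r(y,y).
\]
A single loop shows that $\{\tau_1,\tau_2,\sigma\}$ is satisfiable. An isolated vertex and a directed cycle of length two show that $\Sigma=\{\tau_1,\tau_2\}$ is irreducible. A finite model of $\Sigma$ with an $a$-vertex has a cycle of $a$-vertices by $\tau_1$, and then a loop by $\tau_2$. So $\Sigma\models\sigma$. But the Chase of~\cite{source}, started on the source of $\sigma$, creates edges only from older to younger vertices. The target of $\sigma$ never has a match, so it is never deduced.
\end{example}

Call $\sigma$ \textbf{deducible} from a state $S$ if every graph that realizes $S$ satisfies $\sigma$. These graphs differ only in their property values.

\begin{theorem}\label{th:imp}
For every finite set $\Sigma$ of GGDs and every GGD $\sigma$ with nonempty source, $\Sigma\models\sigma$ if and only if $\sigma$ is deducible from the last state of every valid Chase sequence for $\Sigma\cup\{\sigma^\circ\}$.
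\end{theorem}

\begin{proof}
By Lemma~\ref{le:chase}(a), a graph realizing such a state is a nonempty model of $\Sigma$. This gives one direction. For the other, let $M$ be a model of $\Sigma$ in which a source match $h$ violates $\sigma$. Then $M\models\sigma^\circ$. Start with the step for $\sigma^\circ$ whose witnesses are given by $h$, and continue by Lemma~\ref{le:chase}(b). The last state is realized by a subgraph of $M$ in which $h$ is still a match satisfying $\phi_s$. A target match there that extends $h$ and satisfies $\phi_t$ would also be one in $M$. So this subgraph violates $\sigma$.
\end{proof}

\begin{theorem}\label{th:impc}
Deciding $\Sigma\models\sigma$ for weakly-acyclic $\Sigma$ is \coNEE-hard, and hence not in \textup{coNP}. This holds even if $\Sigma\cup\{\sigma\}$ is satisfiable, $\Sigma$ is irreducible, and no constraint mentions a property value. Under \textup{(F)}, the problem for weakly-acyclic $\Sigma$ is \coNEE-complete.
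\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\sigma=Q_s,\phi_s\rightarrow Q_t,\phi_t$. To certify $\Sigma\not\models\sigma$, guess a valid sequence for $\Sigma\cup\{\sigma^\circ\}$ with last state $S$, and a map $h$ with $h(Q_s)\subseteq S$. For each extension $g$ of $h$ with $g(Q_t)\subseteq S$, guess a constraint $c_g\in\phi_t$, rejecting if there is none. Use (F) to certify that $S$ stays consistent when $h(\phi_s)$ and all the facts $\neg g(c_g)$ are added. Suitable $h$ and $c_g$ exist exactly when $\sigma$ is not deducible from $S$. The procedure is correct by Theorem~\ref{th:imp}, and it takes doubly exponential time by Lemma~\ref{le:length}.

\medskip\noindent
\emph{Lower bound.} Keep (R1)--(R9). Replace each GGD (R10) by the one with the same source pattern, with \emph{all} the inequalities $e_\alpha\neq e_\beta$ for $\alpha<\beta$, and with target $z{:}\Bad$ for a new label $\Bad$. Call the resulting set $\Sigma'$, and let $\sigma$ be $o{:}\Start\rightarrow z{:}\Bad$. The models of $\Sigma'$ that violate $\sigma$ are exactly the models of (R1)--(R10) with a $\Start$-vertex and no $\Bad$-vertex. By the proof of Theorem~\ref{th:wa}, one exists if and only if a tiling exists.

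To obtain irreducibility, add to the source of each $\tau\in\Sigma'$ an isolated vertex with a new label $U_\tau$, and add all these vertices to the source of $\sigma$. A graph violating $\sigma$ contains all the new labels, so the equivalence with tiling is preserved. Placing the $U_\tau$ at the bottom of the label order and $\Bad$ at the top shows that $\Sigma'$ is weakly acyclic. Now view the source pattern of $\tau$ as a graph. It violates $\tau$, since the identity match satisfies the source constraints and the target needs a label that is absent. It satisfies every other $\tau'\in\Sigma'$, since it has no $U_{\tau'}$-vertex. Hence $\Sigma'$ is irreducible.

For satisfiability, let $k$ bound the number of variables. Take $k$ vertices of each vertex label. For every ordered pair of vertices, equal or not, take $k$ parallel edges of each edge label. Every source has an injective match in this graph, and every source match extends to a target match that is injective on $\overline y$. The only constraints left are inequalities between distinct source variables, in sources, and between distinct variables of $\overline y$, in (R1). So $\Sigma'\cup\{\sigma\}$ is satisfiable.

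As before, the problem is 2EXPTIME-hard and therefore not in coNP.
\end{proof}

\section{Conclusion and Future Work}

The Chase characterizations and the coNP bounds of~\cite{source} do not hold as stated. Once a step may choose among its options, one short lemma characterizes satisfiability and implication for all finite sets of GGDs. For weakly-acyclic sets, under (F), the two problems are complete for \NEE{} and its complement. Our reductions use inequalities between objects and a number of labels that grows with the input. It would be useful to determine which restrictions on these features make the problems tractable for the GGDs met in practice.

\end{document}
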